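# On Capacity Scaling for Buffer-Limited MANETs with Short Packets and Hybrid Random Walk Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing throughput formulas for mobile ad hoc networks (MANETs) with finite source and relay buffers describe two-hop relaying. This paper determines the best throughput over all schemes, up to polylogarithmic factors. We consider $n$ nodes in a cell-partitioned network of constant density. They follow a hybrid random walk whose mixing time $\tau$ ranges from $1$ (i.i.d. mobility) to $\Theta(n)$ (ordinary random walk). Packets have polylogarithmic length, and the relay buffer size $B_r$ lies between a power of $\log n$ and $n$. Coarse node positions are known to all nodes, and everything else a node retains from the radio is charged to its relay buffer. We show that the per flow throughput capacity is
$$\tilde\Theta\Big(\min\Big\{(B_r/\tau)^{1/3},\ (B_r+\tau)/n\Big\}\Big)$$
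for every source buffer size $B_s$. If at most a fixed fraction of the packets may be lost, a third term $(B_r/\tau)^{1/2}+B_s/\tau$ enters the minimum. The upper bounds allow arbitrary coding across flows and feedback, while the lower bounds use uncoded routing. Capacity is therefore not monotone in node speed: it is $B_r/n$ under i.i.d. mobility, $(B_r/n)^{1/3}$ under the random walk, and $(B_r/n)^{1/4}$ at the best intermediate speed.

## I. Introduction

Mobility lets a wireless network carry data in the memories of its nodes instead of sending it over many hops. How much this helps depends on how much the nodes can store. Earlier studies fall into two groups, according to whether they limit that storage.

With unlimited buffers, Grossglauser and Tse [1] obtained constant per flow throughput, in contrast with the vanishing throughput of static networks [2]. The resulting delay was analyzed for i.i.d. mobility in [3] and for random walks in [4]. Sharma *et al.* [5] introduced hybrid random walks to connect these two models. Urgaonkar and Neely [6] proved that the uncoded capacity of a cell-partitioned network depends on a Markovian mobility model only through its stationary distribution, and noted that the coded problem is open. Coding within a flow was studied in [7]–[9]. The converse of Ying *et al.* [7] explicitly excludes coding across flows.

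With limited buffers, static networks lose nothing in the order sense [10], but mobile networks do. Herdtner and Chong [11] gave the throughput bound $O(\sqrt{B_r/n})$. Liu *et al.* [12] showed that two-hop relaying attains $\Theta(B_r/n)$. The closest work to ours is that of Liu, Xu, Shen, Jiang and Taleb [13], who limit both buffers and allow packet loss. Their capacity formula for two-hop relaying is
$$p_{sd}+p_{sr}\frac{B_r}{n-2+B_r},\tag{1}$$
where $p_{sd}$ and $p_{sr}$ are the probabilities of direct and source-to-relay transmission opportunities.

### A. Motivation

Formula (1) suggests that the speed of the nodes is irrelevant, that source buffers and feedback add no capacity, and that constant throughput needs relay buffers of linear size. It describes a single scheme, however. A designer needs to know which of these conclusions hold for the best scheme. This requires an upper bound that counts memory, tolerates correlated mobility, and makes no assumption about how packets are combined.

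### B. Our Contributions

Under the model of Section II, and up to polylogarithmic factors, we obtain the following results.

- We determine the throughput capacity for the whole hybrid random walk family. The order $B_r/n$ of (1) is optimal when $B_r\ge\tau$, and can be exceeded by a polynomial factor otherwise.
- We determine the capacity under a loss constraint, which can depend polynomially on the source buffer size.
- We prove the upper bounds for arbitrary codes with feedback. For packets of polylogarithmic length, such codes gain at most a polylogarithmic factor over routing with replication. To our knowledge, no earlier converse for buffer-limited MANETs covers coding across flows.

Section II gives the model. Section III analyzes the encounter and delivery processes, and Section IV states the capacity results. Section V presents case studies, and Section VI concludes. The proofs are in the appendices.

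## II. Preliminaries

Put $\ell=\lceil\ln n\rceil$, and assume throughout that $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on the bound on the node density. Entropies are in bits.

### A. System Models

*Network Model*: Time is slotted. The network is a torus of $m\times m$ cells, where $n/m^2$ lies between $1$ and a constant. The cells are grouped into $K\times K$ equal square *blocks*. We write
$$\tau=K^2,\qquad s=m^2/\tau,$$
so that a block has $s$ cells. Distances are $\ell_\infty$ distances on the torus of blocks.

*Mobility Model*: Nodes move independently, starting from uniform blocks. In every slot a node takes a block step uniform on $\{-1,0,1\}^2$, and then selects a fresh uniform cell of its new block. This is a lazy version of the model of [5], and its mixing time has order $\tau$. The cases $K=1$ and $K=m$ are the i.i.d. and random walk models of [13]. We denote the cell of node $v$ by $X_v(t)$, and the set of other nodes in that cell by $A_v(t)$.

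*Traffic Model*: Node $i$ sends to $\varphi(i)$, where $\varphi$ is any derangement. It generates a packet in each slot independently with probability $\lambda$. A packet has an independent uniform payload of $L$ bits and a header of $L$ bits. The payloads of node $i$ are denoted by $M_i$.

*Public Information*: All nodes know the time, a shared random seed, and the current block of every node. Our upper bounds remain valid if they also know all past and future blocks and packet generation times.

### B. General Buffer Constraint

A node $v$ has two memories, both initially empty.

- The *source buffer* $S_v(t)$ has $2B_sL$ bits, where $1\le B_s\le\infty$. Its next content is a function of its current content, the newly generated packet, and the public information.
- The *relay buffer* $Z_v(t)$ has $2B_rL$ bits and may be used in any way.

Thus all received information that a node retains, including control and decoding information, is charged to the relay buffer. A source buffer whose updates depend on received signals can itself store foreign data. Our upper bounds cover that case after $B_r$ is replaced by $B_r+B_s$.

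### C. Delivery Schemes

In slot $t$, node $v$ receives a string $Y_v(t)$ of $2L$ bits. This string may be any function of its cell and of the identities and buffer contents of all nodes in the cell, including $v$.

From $(Z_v(t),S_v(t),Y_v(t))$, the node computes $Z_v(t+1)$ and outputs a possibly empty list of packets of its incoming flow. Each is specified by its generation time and its correct payload. All these functions may use the public information. This definition includes every MAC protocol confined to a cell, handshakes, feedback, overhearing and nonlinear coding.

Our own schemes only copy, forward and discard packets. They use local scheduling (LS-MAC), in which each cell with at least two nodes selects a uniform ordered pair as transmitter and receiver.

### D. Performance Metrics

**Throughput**: If $D(t)$ distinct packets are delivered in the first $t$ slots, the throughput is $T=\liminf_{t\to\infty}\mathbb E D(t)/(nt)$.

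**Throughput Capacity**: $T_c$ is the supremum of $T$ over all schemes and all $\lambda\in(0,1]$. As in [13], loss is unrestricted.

**Loss-Constrained Capacity**: For fixed $\varepsilon\in(0,1/2]$, $T_\varepsilon$ is the supremum of the rates $\lambda$ at which some scheme has $T\ge(1-\varepsilon)\lambda$.

## III. Encounter and Delivery Process Analysis

### A. Encounters between Nodes

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Polynomially many such events hold simultaneously w.o.p.

**Lemma 1.** *Consider an interval of $t\le n$ slots.*

1. *W.o.p. every node stays within distance $\ell\sqrt t$ of its initial block.*
2. *W.o.p. every cell always holds fewer than $\ell^2$ nodes.*
3. *W.o.p. any two nodes share a block in at most $\ell^4(1+t/\tau)$ slots.*
4. *Suppose $t\ge\ell$ and two nodes start at distance at most $4\sqrt t$. Given the past, they share a block at some time with probability at least $c/\ell$, and a cell with probability at least $c(1+t/\tau)/(s\ell)$.*
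5. *If $t\ge\ell^9$, then under LS-MAC, w.o.p. every node is selected to transmit to at least $t/\ell^6$ distinct receivers.*

*Proof:* See Appendix A.

### B. Information Gathered by a Destination

A destination reads the memories of a random sample of nodes. If the network never reacted to that sample, an observer drawing an independent sample would learn just as much. One observer could then stand in for many destinations. This is the familiar principle that the capacity of a broadcast channel depends only on its marginals [14].

Feedback invalidates this principle, and can give large gains even when it is outdated [15]. The next lemma bounds its effect. One real sample can be replaced by two independent samples, at a cost proportional to what later observations reveal about the real one.

**Lemma 2.** *Let $L\ge\log_2n$, and let $F,G,U,Y$ be finite random variables. Suppose that $U$ has law $\nu$ and is independent of $F$, and that $Y$ has $2L$ bits. Let $M$ and $V$ be functions of $(F,G)$, and let $o(u)$ be a function of $(F,u)$. Suppose that $Y=\psi(V,o(U))$, for a fixed function $\psi$, outside an event of probability $\beta$.*

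*If $U',U''$ are independent samples from $\nu$, independent of $(F,G)$, then*
$$I(M;Y\mid V)\le I\big(M;o(U'),o(U'')\mid V\big)+12L\,I(U;G\mid F)+3L\beta+\frac3n .$$

*Proof:* See Appendix B. Simulating a distribution by selecting among shared samples is an idea from channel simulation [16]. Here the selection must also be nearly unbiased, so that it reveals little about $M$.

The next inequality, of Shearer type [17], shows that a short record cannot reveal much about the samples of most destinations.

**Lemma 3.** *Let $s\ge2$ and $J\ge1$. Fix the blocks of all nodes in one slot, and let $X=(X_v)_v$ be their cells. For each node $d$, let $U_d$ be a function of $(X_d,A_d)$ that takes one fixed value whenever $|A_d|>J$. For every finite random variable $G$,*
$$\sum_d I(U_d;G)\le21J\,I(X;G).$$

*Proof:* See Appendix C.

### C. Copy-and-Select Routing

A carrier moves a distance of about $R$ in $R^2$ slots, in a random direction. Our scheme makes several copies of a packet and keeps one that moved in the desired direction. The selection is in the spirit of [18], and pursuit of a moving destination appears in [4].

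Assume
$$\ell^{20}\le B_r\le\tau/\ell^{122},\qquad L\ge\ell^4,\tag{2}$$
and set
$$b=\lfloor\sqrt{B_r/3}\rfloor,\quad Q=b^2,\quad q=\lfloor Q/\ell^{16}\rfloor,\quad R=b\ell^6,\quad \Delta=R\ell^6,\quad N=s\ell^{11}.$$

Time is divided into *rounds*. A round consists of $2\ell^6$ *hops* followed by a *waiting phase* of $\ell^8R^2$ slots. A hop consists of a *copying phase* of $Q\ell^{10}$ slots and a *moving phase* of $R^2$ slots. The round length $P$ satisfies $Q\ell^{20}\le P\le2Q\ell^{20}$. Let $x_v(k)$ be the block of $v$ at the start of round $k$.

At the start of a round, a source may launch a *batch* of at most $q$ packets. Each packet has one *leader*, initially its source. A node has $Q$ places for packets it leads, $\lfloor Q/2\rfloor$ places for copies, and $q$ places for assembling a batch. Packets that do not fit are discarded. The operations are as follows.

1. **(Waypoints)** A batch of flow $i$ launched in round $e$ has initial offset $x_i(e)-x_{\varphi(i)}(e)$. In every later round the offset moves a distance $\Delta$ toward zero along a shortest path, stopping at zero. Its norm in round $k$ is the positive part of
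$$g_e(k)=|x_i(e)-x_{\varphi(i)}(e)|-(k-e)\Delta .$$
The *waypoint* in round $k$ is $x_{\varphi(i)}(k)$ plus the offset. The batch is discarded when $g_e(k)<-N\Delta$.

2. **(Targets)** At the start of a round, the leader chooses blocks $y_0,\ldots,y_{2\ell^6}$ along a shortest path from its own block to the waypoint, with consecutive distances at most $R$. If this is impossible, it discards the packet.

3. **(Copy)** In a copying phase, a transmitter chooses one of its $Q$ places uniformly. It sends a copy of the packet there, if any, provided that fewer than $\ell^2$ copies have been made in this hop and the receiver has none. The header lists the earlier recipients.

4. **(Select)** At the end of hop $j$, the earliest recipient lying within distance $R$ of $y_j$ becomes the leader. All other holders discard the packet. Each recipient can decide this from its header and the public block positions.

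5. **(Deliver)** In a waiting phase, a transmitter sends a uniform choice among the packets it leads that are destined for the receiver. A node outputs every packet destined for it that it receives.

Headers need $O(\ell^3)$ bits during a run of polynomial length, so the scheme respects the buffer constraint.

**Lemma 4.** *Assume (2). Suppose that the batch sizes of flow $i$ depend only on its generation times, its own coin tosses, and the trajectory of the difference between the blocks of $i$ and $\varphi(i)$. Suppose that each batch has mean size at most $aP$, and is empty unless source and destination are within distance $r\le K$. If*
$$a\,(r/b+s)\le\ell^{-60},\tag{3}$$
*then w.o.p. every packet launched in the first $n^4$ slots is delivered within $n^2$ slots.*

*Proof:* See Appendix D.

## IV. Performance Analysis

Define
$$\Phi=\min\Big\{\Big(\frac{B_r}{\tau}\Big)^{1/3},\ \frac{B_r+\tau}{n}\Big\},\qquad \Psi=\Big(\frac{B_r}{\tau}\Big)^{1/2}+\frac{B_s}{\tau}.$$

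### A. Upper and Lower Bounds

**Theorem 1.** *In the model of Section II, let $1\le B_r\le n$ and $L\ge\log_2n$. For every $B_s$ and $\tau$,*
$$T_c\le C\,(\ell^2B_r/\tau)^{1/3},\tag{4}$$
$$T_c\le C\,L\,\ell^6\,(B_r+\tau)/n,\tag{5}$$
$$T_\varepsilon\le\min\{2T_c,\ C\ell^2\Psi\}.\tag{6}$$

Bound (4) limits how fast information can cross the network. Bound (5) limits how fast it can be handed to the correct node. The proof is given in Appendix E.

**Theorem 2.** *In the model of Section II, let $\ell^{20}\le B_r\le n$ and $L\ge\ell^4$. For every $B_s$ and $\tau$, uncoded schemes under LS-MAC give*
$$T_c\ge\ell^{-140}\,\Phi,\qquad T_\varepsilon\ge\ell^{-140}\min\{\Phi,\Psi\}.$$

The proof is given in Appendix F. We have not optimized the powers of $\ell$.

### B. Throughput Capacity

Let $\tilde\Theta$ denote equality up to powers of $\log n$. Theorems 1 and 2 together give our main result.

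**Theorem 3.** *In the model of Section II, suppose that $\ell^{20}\le B_r\le n$ and $\ell^4\le L\le\ell^{O(1)}$. Uniformly in $B_s$, $\tau$ and the derangement,*
$$T_c=\tilde\Theta(\Phi),\qquad T_\varepsilon=\tilde\Theta(\min\{\Phi,\Psi\}).$$

*Remark 1.* The exponent $1/3$ has a simple explanation. A source is within distance $r$ of its destination for a fraction $r^2/\tau$ of the time. Covering this distance takes about $r/\sqrt{B_r}$ hops. Balancing $r^2/\tau$ against $\sqrt{B_r}/r$ gives $(B_r/\tau)^{1/3}$. A source that must limit its losses either sends at typical distances $r\approx\sqrt\tau$, or stores its traffic for about $\tau$ slots. These options give the two terms of $\Psi$.

Waiting for source and destination to approach each other goes back to [1]. A cube root also occurs in the delay trade-off of [7], in a different model that permits many hops per slot.

## V. Case Studies

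Throughout this section, the assumptions of Theorem 3 apply and logarithmic factors are suppressed.

### A. Impact of Mobility

Comparing the terms of $\Phi$ gives three regimes.

| Mixing time | $T_c$ | Scheme attaining it |
|---|---|---|
| $\tau\le B_r$ | $B_r/n$ | Two-hop relaying |
| $B_r\le\tau\le B_r^{1/4}n^{3/4}$ | $\tau/n$ | Copy-and-select |
| $\tau\ge B_r^{1/4}n^{3/4}$ | $(B_r/\tau)^{1/3}$ | Copy-and-select |

All these networks have the same stationary distribution of node positions. The insensitivity to mobility proved in [6] for unlimited buffers therefore fails for limited buffers. In the middle regime, enlarging the relay buffer gives no polynomial gain, whereas slowing the nodes down does.

The largest value in the table is $(B_r/n)^{1/4}$. Constant throughput thus requires $B_r\ge n/\ell^{O(1)}$ for every $\tau$, even with coding and feedback. In this respect the conclusion of [13] extends to all schemes in our model.

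### B. Impact of the Source Buffer under Random Walk

For $K=m$ we have
$$T_c=\tilde\Theta\big((B_r/n)^{1/3}\big),\qquad T_\varepsilon=\tilde\Theta\Big(\min\big\{(B_r/n)^{1/3},\ \sqrt{B_r/n}+B_s/n\big\}\Big).$$
With polylogarithmic relay buffers, $T_\varepsilon$ grows from $n^{-1/2}$ to $n^{-1/3}$ as $B_s$ grows from $n^{1/2}$ to $n^{2/3}$. Mobility then improves polynomially on the static throughput of [2] with very little relay storage. In particular, the bound $O(\sqrt{B_r/n})$ of [11] does not extend to this model, where routing uses the positions of slowly moving nodes.

## VI. Conclusion

We determined, up to polylogarithmic factors, the capacity of buffer-limited MANETs with short packets, public coarse positions and hybrid random walk mobility. In this model: 1) capacity is largest at an intermediate speed; 2) the source buffer does not affect the order of $T_c$, but can change $T_\varepsilon$ polynomially; 3) routing with replication is nearly optimal among all codes; 4) constant throughput needs nearly linear relay buffers at every speed.

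The results concern exponents, since the logarithmic factors are too large for numerical predictions. Long packets, separate large decoding memories, adaptive transmission ranges and the cost of distributing block positions are outside the scope of Theorem 3.

## Appendix A: Proof of Lemma 1

We use two standard tools. First, let $\Sigma$ be a finite sum of adapted $[0,1]$-valued variables, and let $\mu$ be the sum of their conditional means. The martingale Chernoff bounds give
$$\Pr(\Sigma\ge x,\ \mu\le x/6)\le2^{-x},\qquad \Pr(\Sigma\le x/2,\ \mu\ge x)\le e^{-x/8}.\tag{7}$$

Second, on $\mathbb Z^2$ the walk has $t$-step probability at most $(C/t)e^{-c|z|^2/t}$ at $z$. For large $t$ and $|z|\le10\sqrt t$, this probability is at least $c/t$ (see [19, Ch. 2]). Summing over the lifts of a torus point gives
$$p_t(x,y)\le C(1/t+1/\tau),\qquad p_t(x,y)\ge c(1/t+1/\tau),\tag{8}$$
where the second inequality requires $t\ge\ell$ and $|x-y|\le5\sqrt t$. The difference of two independent walks makes two steps of the same walk per slot.

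Part 1 is the maximal Azuma inequality in each coordinate. Part 2 follows from (7), since cell occupancy is binomial with bounded mean.

By (8), from any starting position, a node shares a block with another node in at most $g=C(\ell+t/\tau)$ slots on average. The same bound holds with a prescribed path in place of the other node. The count exceeds $2g$ with probability at most $1/2$. Applying the strong Markov property $\ell^2$ times shows that it exceeds $\ell^2(2g+1)$ with probability at most $2^{-\ell^2}$. This proves part 3.

For part 4, sum the lower bound in (8) over the second half of the interval. The expected number of slots with a shared block is at least $c(1+t/\tau)$, and the expected number with a shared cell is $1/s$ times as large. Conditional on being positive, these two counts have means at most $1+g$ and $1+g/s$. Dividing, and using $s+g\le Cs\ell$, proves both claims.

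For part 5, condition on the trajectory of a node $u$. Any other node shares its cell in $t/m^2$ slots on average. It therefore does so at least once with probability at least
$$\frac{t/m^2}{1+g/s}\ge\frac{ct}{n\ell}.$$
These events are independent, so w.o.p. $u$ meets at least $ct/\ell$ distinct nodes. Now condition on all trajectories. By part 2, at the first meeting with $v$, LS-MAC selects $(u,v)$ with probability at least $\ell^{-4}$. Applying (7) slot by slot gives at least $ct/\ell^5\ge t/\ell^6$ distinct receivers w.o.p. ∎

## Appendix B: Proof of Lemma 2

Let $\phi(x)=x\ln x-x+1$, and put $\iota=I(U;G\mid F)$. Given $(F,G)$, let $f$ be the density of $U$ with respect to $\nu$. Since $U$ is independent of $F$,
$$\mathbb E\,\mathbb E_\nu\phi(f)=\iota\ln2.$$
Let $h$ be $f-1$ clipped to $[-1/2,1/2]$. Then
$$|f-1-h|\le2\phi(f),\qquad h^2\le3\phi(f).\tag{9}$$
The first inequality follows from $\phi(x)\ge\theta x-e^\theta+1$ with $\theta=\pm1/2$. The second follows from $\phi''\ge2/3$ on $[1/2,3/2]$ and the monotonicity of $\phi$ on each side of $1$.

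Define $U^*$ by selecting $U'$ with probability
$$\tfrac12\big(1+h(U')-h(U'')\big),$$
and selecting $U''$ otherwise. Let $\kappa$ be the selection bit. Given $(F,G)$, the density of $U^*$ is $1+h-\mathbb E_\nu h$. Since $\mathbb E_\nu(f-1)=0$, its total variation distance from $f$ is at most $\mathbb E_\nu|f-1-h|$.

We may therefore couple $U^*$ with $U$ so that $\Pr(U^*\ne U)\le2\iota$. We do this conditionally on $(F,G)$, preserving the laws of $(F,G,U,Y)$ and $(F,G,U',U'',\kappa)$.

A bit of mean $(1+x)/2$ has divergence at most $x^2$ nats from a fair bit. Writing $O=(o(U'),o(U''))$, we get from (9)
$$I(M;\kappa\mid V,O)\le1-H(\kappa\mid F,G,U',U'')\le\frac{2\,\mathbb E\,\mathbb E_\nu h^2}{\ln2}\le6\iota .$$

Let $E$ indicate that $Y\ne\psi(V,o(U^*))$. Its mean $\delta$ is at most $2\iota+\beta$. Comparison with a bit of mean $1/n$ gives $H(E)\le\delta\log_2n+3/n$.

The string $Y$ is determined by $(V,O,\kappa,E)$, together with $2L$ further bits when $E=1$. Hence
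$$I(M;Y\mid V)\le I(M;O\mid V)+6\iota+3L\delta+3/n,$$
which implies the lemma. ∎

## Appendix C: Proof of Lemma 3

First let $X_u$ be uniform on $s$ cells, and put $p=1/s$. We claim that
$$\sum_x I(\mathbf 1\{X_u=x\};G)\le5I(X_u;G).\tag{10}$$
If the posterior probability of cell $x$ is $pf$, the divergence of its indicator from the prior, in nats, is
$$p\,\phi(f)+(1-p)\,\phi\Big(\frac{1-pf}{1-p}\Big).$$
Since $\phi(y)\le(y-1)^2$ and $p\le1/2$, the second term is at most $2p^2(f-1)^2$. Also
$$(f-1)^2\le2\max\{1,f\}\phi(f)\le2\phi(f)/p.$$
The divergence is thus at most $5p\phi(f)$. Summing over $x$ and averaging proves (10).

For each $d$, reveal $X_d$, and then ask whether $X_u=X_d$ for the other nodes $u$ of its block, in the order
$$d-1,d-2,\ldots,1,\ d+1,d+2,\ldots,n.$$
Stop after $J+1$ positive answers. The revealed values determine $U_d$, so the chain rule bounds $I(U_d;G)$ by $I(X_d;G)$ plus one term for each question.

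Consider a question with $u<d$. The earlier revealed values are functions of $X_{>u}$. Given these values, the question is either skipped or has a Bernoulli($p$) answer independent of $X_{>u}$. Its term therefore cannot decrease if we condition on all of $X_{>u}$.

Fix $u$ and $X_{>u}$. In each cell, only the $J+1$ smallest indices $d>u$ can still be asking when they reach $u$. By (10), the terms for this $u$ sum to at most $5(J+1)I(X_u;G\mid X_{>u})$.

For $u>d$, condition on $X_{<u}$ instead. A node $d$ is still asking only if its cell contains at most $J+1$ nodes of index below $u$. These terms sum to at most $5(J+1)I(X_u;G\mid X_{<u})$.

Sum over $u$ by the chain rule. Independence also gives $\sum_dI(X_d;G)\le I(X;G)$. The total is at most $(10J+11)I(X;G)\le21J\,I(X;G)$. ∎

## Appendix D: Proof of Lemma 4

We work on the events of parts 1, 2, 3 and 5 of Lemma 1. A node then moves at most $R$ during a copying phase, at most $2\ell^4R$ during all the hops of a round, and at most $2\ell^5R\le\Delta/8$ during a whole round.

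*Step 1: Congestion of waypoints.* Fix a round $k$ and a block $x$. Let $V_i$ count the launched, unexpired packets of flow $i$ whose waypoint is within $4\Delta$ of $x$.

The source-destination distance changes by at most $\Delta/4$ per round. Hence
$$g_{e'}(k)-g_e(k)\ge(e'-e)\Delta/2\qquad(e'>e).$$
The offset norms of the counted batches lie in an interval of length $8\Delta$. Their values $g_e(k)$ thus lie in an interval of length $(N+8)\Delta$, and so
$$V_i\le3Nq.\tag{11}$$

By translation invariance, $x_{\varphi(i)}(k)$ is uniform and independent of the offsets and batch sizes of flow $i$. A batch lives for at most $r/\Delta+N+1$ rounds. Using (3),
$$\sum_i\mathbb EV_i\le n\Big(\frac r\Delta+N+1\Big)aP\,\frac{(8\Delta+1)^2}{\tau}\le Ca\Big(\frac rb+s\Big)sQ^2\ell^{55}\le\frac{CsQ^2}{\ell^5}.$$

Color the cycles of $\varphi$ properly with three colors. Flows of one color have disjoint endpoints, so their variables $\min\{V_i,3Nq\}$ are independent. By (7) and (11), w.o.p., for all $x$ and $k$,
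$$\sum_iV_i\le6\sum_i\mathbb EV_i+9\ell^2Nq\le CsQ^2/\ell^5.\tag{12}$$

*Step 2: Success of every hop.* We show inductively that no buffer overflows, and that after hop $j$ every unexpired packet has a leader within $R$ of its target $y_j$.

At the start of a round, a previously launched packet is within $R+\Delta/8$ of its old waypoint. The waypoint moves by at most $9\Delta/8$. The new waypoint is therefore within $2\Delta$, and the targets can be chosen.

In a copying phase, a leader has at least $Q\ell^4$ distinct receivers. At its first opportunity with each of them, it chooses a given packet with probability $1/Q$. By (7), w.o.p. each packet obtains $\ell^2$ copies.

Next fix a receiver $v$, and let $x$ be its block at the start of the phase. Every leader that it meets starts within $2R$ of $x$. All packets of such a leader are therefore counted in (12).

Condition on the block trajectories and on the past. In a slot, a node of the same block that leads $z$ packets sends $v$ a copy with probability at most $z/(sQ)$. Two nodes share a block in at most $2\ell^4$ slots of the phase. The conditional reception probabilities of $v$ thus sum to at most
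$$\frac{2\ell^4}{sQ}\sum_iV_i\le\frac Q{12}.$$
For a single flow, (11) bounds the corresponding sum by $6\ell^4Nq/(sQ)\le1$. By (7), w.o.p. $v$ receives at most $Q/2$ copies, of which at most $\ell^2$ belong to any one flow. Since $q\le Q/2$, there is also room for a new batch.

At the start of the moving phase, the $\ell^2$ recipients of a packet are within $4R$ of $y_j$. Their subsequent motions are independent. By (8), each ends within $R$ of $y_j$ with probability at least $c$. Selection therefore fails with probability at most $e^{-c\ell^2}$. A union bound over the possible first failures completes the induction.

*Step 3: Delivery.* Each packet spends at least $N$ rounds with zero offset. At the start of each of these waiting phases, its leader is within $3\ell^4R$ of its destination. If the leader is the destination, the packet is already delivered. Otherwise, part 4 of Lemma 1 gives a conditional probability of at least $c/(s\ell)$ that they share a cell during the phase.

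By (7), w.o.p. an undelivered packet has at least $\ell^9$ such meeting slots. In each, the correct pair is scheduled with probability at least $\ell^{-4}$, and the packet is then chosen with probability at least $\ell^{-2}$. Another application of (7) proves delivery w.o.p. Finally, the lifetime of a packet is at most $(K+N+1)P\le n^2$. ∎

## Appendix E: Proof of Theorem 1

Condition on the shared seed, the generation times and all block trajectories. Suppose an output $O$ correctly specifies $D$ members of a collection $M$ of independent uniform payloads. Counting the values of $M$ consistent with $O$ gives
$$L\,\mathbb ED\le I(M;O).\tag{13}$$

In a window of $W\ge B_r$ slots, the outputs of a node are determined by its own payloads, its initial relay buffer and its received strings. By (13), each flow delivers on average at most
$$2(B_r+W)\le4W\tag{14}$$
packets in the window. Block trajectories that violate part 1 or part 3 of Lemma 1 thus contribute negligibly, and we exclude them.

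Divide each window into *epochs* of $B_r$ slots, the last possibly shorter. The *record* of a node in an epoch consists of its initial relay buffer and all its received strings. It has at most $4B_rL$ bits. Together with the node's own payloads, it determines both of its buffers throughout the epoch and in the following slot.

### 1) Proof of (4)

Put $\delta=\ell\sqrt{B_r}$. Take an integer $r$ with $\delta\le r\le K/100$, and let $W=\lfloor r^2/\ell^2\rfloor\ge B_r$. Nodes move at most $r$ in a window and at most $\delta$ in an epoch. In this part we also condition on all cell positions.

Call a flow *far* if its endpoints start the window more than $200r$ apart. Partition the torus by a uniformly shifted grid into rectangles with sides between $100r$ and $200r$. Color each rectangle red or blue by an independent fair coin.

Let $\mathcal S$ be the set of flows whose source stays in the red region and whose destination stays in the blue region throughout the window. Each endpoint stays in one rectangle with probability at least $0.96$. A far flow therefore belongs to $\mathcal S$ with probability at least $1/5$.

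Fix the coloring and the payloads of all flows outside $\mathcal S$. Reveal all relay buffers at the start of the window. For each epoch, also reveal the record of every node that changes color immediately after one of its slots.

These data determine the buffers of every node whenever it is in the blue region. Indeed, such a node is not a source of $\mathcal S$, so its own payloads are known. If it has just entered the region, its record determines its buffers. Otherwise, it and all its cellmates were in the blue region in the previous slot, and induction applies. In particular, the data determine the outputs of all flows in $\mathcal S$.

A node changes color in an epoch with probability at most $\delta/r$ over the grid. Since $B_r/W\le2\delta/r$, the expected number of revealed bits is at most
$$2nB_rL+\frac{2W}{B_r}\cdot\frac{n\delta}{r}\cdot4B_rL\le12nWL\,\frac\delta r.\tag{15}$$

Apply (13) and average over the grid and coloring, which do not affect the scheme. The far flows deliver on average at most $60nW\delta/r$ packets. A flow fails to be far with probability at most $(400r+1)^2/\tau$. Together with (14), this gives
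$$T\le C(\delta/r+r^2/\tau).$$
If $\delta/K$ is below a suitable constant, take $r=\lceil(\delta\tau)^{1/3}\rceil$. Otherwise (4) follows from $T\le1$.

### 2) Proof of (6)

The bound $T_\varepsilon\le2T_c$ is immediate. Now suppose $T\ge\lambda/2$, and take $r=\lfloor K/1000\rfloor$. If $\delta>r$, the claim follows from $\lambda\le1$. Otherwise we use the preceding construction, in which a flow fails to be far with probability at most $1/4$.

This time we count packets that are generated in the window and delivered at any time. Condition on all payloads except those generated by $\mathcal S$ in the window. In addition to the data in (15), reveal both buffers of every node just after the window. These $2n(B_r+B_s)L$ bits determine all later outputs.

Apply (13) to the far flows as before, and count every generated packet of the other flows. Averaging over windows gives
$$\frac\lambda2\le\frac\lambda4+C\Big(\frac\delta r+\frac{B_r+B_s}W\Big).$$
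Since $B_r/W\le2\delta/r$ and $W\ge c\tau/\ell^2$, we obtain $\lambda\le C\ell^2\Psi$.

### 3) Proof of (5)

Here the cells within the blocks remain random. Put
$$h=\lceil\ell^4(1+B_r/\tau)\rceil,\qquad \eta=h/s,\qquad J=\ell^2.$$
Two nodes share a block at most $h$ times per epoch, and $\eta\le C\ell^4(B_r+\tau)/n$. It suffices to prove $T\le CLJ\eta$, and we may assume $\eta\le1/8$. Use windows of $\lfloor1/(4\eta)\rfloor$ full epochs, so that $B_r/W\le8\eta$.

*Step 1: A common record.* For each node and each epoch, toss $h$ pairs of independent coins with success probability $1/s$. Also draw two independent uniform cell indices in $\{1,\ldots,s\}$ for each slot. Denote all these auxiliary variables by $\Gamma$. They have no effect on the network.

Let $\Lambda$ contain the record of every node in every epoch in which one of its coins succeeds. Let $\mathcal P$ be the set of nodes recorded at least once. Then
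$$H(\Lambda\mid\Gamma)\le n\frac W{B_r}\cdot2\eta\cdot4B_rL=8nWL\eta,\qquad \Pr(i\in\mathcal P)\le\frac12.\tag{16}$$

Fix a flow $i$, and let $d=\varphi(i)$. Its real sample in slot $t$ is
$$U_t=(X_d(t),\ A_d(t)\setminus\{i\}),$$
replaced by a symbol $\bot$ if the set has at least $J$ members.

Construct two artificial samples $U_t',U_t''$ as follows. Their cells are given by the two auxiliary indices. If a node $v\notin\{i,d\}$ shares the block of $d$ for the $j$th time in the current epoch, its $j$th pair of coins decides its membership in the two sets. Apply the same truncation rule.

For this fixed flow, no coin is used twice. The artificial samples are therefore mutually independent and independent of the network, and each has the law of the corresponding real sample. Different flows reuse the same coins, which keeps $\Lambda$ short.

Let $o_t(u)$ consist of the sample $u$ and the buffers at time $t$ of the nodes in its set, with $o_t(\bot)=\bot$. Write $O_t=(o_t(U_t'),o_t(U_t''))$, and let $O^i$ be the sequence of these observations over the window. It is determined by $(\Gamma,\Lambda,M_{\mathcal P})$.

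*Step 2: Replacing the real samples.* Let $t_0$ be the first slot of the window, and let $\mathbf M$ denote all payloads generated up to its end. Apply Lemma 2 in slot $t$ with
$$F=\big(\mathbf M,\ X(<t),\ (U_u',U_u'')_{u>t}\big),\qquad G=(O_u)_{u>t},$$
$$M=M_i,\qquad Y=Y_d(t),\qquad V=\big(M_d,\ Z_d(t_0),\ (Y_d(u))_{t_0\le u<t},\ G\big).$$

The sample $U_t$ is independent of $F$, and $(U_t',U_t'')$ is independent of $(F,G)$. All buffers at time $t$ are functions of $F$, and those of $d$ are functions of $V$. Thus $(V,o_t(U_t))$ determines $Y_d(t)$ unless $i\in A_d(t)$ or $U_t=\bot$. Denote the probability of this exception by $\beta_{i,t}$, and put $\iota_{i,t}=I(U_t;G\mid F)$.

Add $I(M_i;V)$ to both sides of Lemma 2. The resulting inequalities telescope over $t$, and (13) bounds the number $D_i$ of packets delivered in the window by
$$L\,\mathbb ED_i\le2B_rL+I(M_i;M_d,O^i)+\sum_t\Big(12L\iota_{i,t}+3L\beta_{i,t}+\frac3n\Big).\tag{17}$$
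Here $2B_rL$ accounts for $Z_d(t_0)$.

*Step 3: The cost of feedback.* Given the later artificial samples, the rest of $\Gamma$ is independent of the network. Also, $G$ is a function of $(\mathbf M,\Gamma,\Lambda)$. Hence
$$\iota_{i,t}=I(U_t;G\mid\mathbf M,X(<t),\Gamma)\le I(U_t;\Lambda\mid\mathbf M,X(<t),\Gamma).$$
The conditioning is now the same for all flows. Lemma 3 and the chain rule give
$$\sum_{i,t}\iota_{i,t}\le21J\sum_tI(X(t);\Lambda\mid\mathbf M,X(<t),\Gamma)\le21J\,H(\Lambda\mid\Gamma).\tag{18}$$

*Step 4: The value of the artificial samples.* Color the cycles of $\varphi$ properly with three colors, and let $\mathcal C$ be the class of $i$. Then $d\notin\mathcal C$.

The sequence $O^i$ uses no coin of node $i$. The law of $(\mathbf M,O^i)$ is therefore unchanged by conditioning on $i\notin\mathcal P$, an event of probability at least $1/2$. By data processing,
$$I(M_i;M_d,O^i)\le2\,\mathbb E_\gamma\Big[\mathbf 1\{i\notin\mathcal P\}\ I\big(M_i;\Lambda\mid M_{\mathcal P\cup\mathcal C^c},\Gamma=\gamma\big)\Big].$$
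For fixed $\gamma$, the messages $M_i$ with $i\in\mathcal C\setminus\mathcal P$ are independent given $M_{\mathcal P\cup\mathcal C^c}$. Their mutual informations with $\Lambda$ thus sum to at most $H(\Lambda\mid\Gamma=\gamma)$. Summing over the three classes,
$$\sum_iI(M_i;M_{\varphi(i)},O^i)\le6H(\Lambda\mid\Gamma).\tag{19}$$

Finally, the average of $\beta_{i,t}$ over block trajectories is at most $1/s+n^{-\omega(1)}$, by part 2 of Lemma 1. Substitute (16), (18) and (19) into the sum of (17) over all flows, and divide by $nWL$. This gives
$$T\le16\eta+(6+252LJ)\,8\eta+\frac3s+\frac{3}{nL}+n^{-\omega(1)}\le CLJ\eta .$$
This proves (5). ∎

## Appendix F: Proof of Theorem 2

Each scheme below runs for $n^4$ slots, drains for $n^2$ slots, and then restarts with empty buffers. Restarts and events of probability $n^{-\omega(1)}$ cost only a vanishing fraction of the throughput.

### 1) The case $\tau<B_r\ell^{122}$

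We use two-hop relaying with $\lambda=B_r/(n\ell^{16})$. Put $t=\lfloor B_r/4\rfloor$, and use frames of $t+n\ell^9$ slots. By (7), a source generates at most $t/\ell^6$ packets per frame w.o.p. It keeps them in its relay buffer and, in the first $t$ slots of the next frame, hands them to distinct receivers. Part 5 of Lemma 1 shows that this succeeds w.o.p.

A node receives at most $t$ packets in this way, and at most one per flow. Its memory therefore suffices, including the list of its own recipients.

Split the remaining slots into intervals of length $m^2$. By part 4 of Lemma 1, a given pair shares a cell in each interval with conditional probability at least $c/\ell$. W.o.p. the pair meets at least $\ell^7$ times, and by part 2 and (7) it is scheduled in both directions. All packets are then delivered.

Since $\lambda\ge(B_r+\tau)/(2n\ell^{138})$, both assertions follow.

### 2) The case $\tau\ge B_r\ell^{122}$

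We use copy-and-select routing. Put
$$\mu=\min\{(B_r/\tau)^{1/3},\ 1/s\}\ge\Phi/2,\qquad \lambda_0=\mu\ell^{-61},\qquad r_0=\big\lceil\sqrt{\tau\lambda_0P/q}\,\big\rceil .$$
Since $P/q\le4\ell^{36}$, we have $2r_0+1\le K$ and
$$25\lambda_0(r_0/b+s)\le50\ell^{-61}+C\ell^{18}\lambda_0^{3/2}\sqrt{\tau/B_r}\le\ell^{-60}.\tag{20}$$
The endpoints of a flow are within $r_0$ with probability $\pi=(2r_0+1)^2/\tau\ge\lambda_0P/q$.

*Unrestricted loss.* Take $\lambda=1$, and assemble $q$ fresh packets in every round. If the destination is within $r_0$, launch them with probability $\lambda_0P/(q\pi)$. Discard them if they are not launched. The mean batch size is $\lambda_0P$, so Lemma 4 and (20) give $T\ge(1-o(1))\lambda_0$. This proves the bound on $T_c$, already for $B_s=1$.

*Vanishing loss without source storage.* Take
$$\lambda=\ell^{-61}\min\{\mu,\sqrt{B_r/\tau}\},$$
and launch in each round all packets generated in the previous round, up to $q$. By (7), w.o.p. none is left out. Condition (3) holds with $a=\lambda$ and $r=K$, so $T_\varepsilon\ge\lambda$. This proves the bound on $T_\varepsilon$ unless both $\mu$ and $B_s/\tau$ exceed $\sqrt{B_r/\tau}$.

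*Vanishing loss with source storage.* In the remaining case, $\tau\lambda_0\ge B_r$ and $B_s\ge B_r$. Take
$$\lambda=\ell^{-7}\min\{\lambda_0,B_s/\tau\},$$
and use frames of $\tau\ell^4$ slots. By (7), w.o.p. a source generates at most
$$\min\{\tau\lambda_0,B_s\}/(8\ell^2)\tag{21}$$
packets per frame. It keeps them in its source buffer, which has room for the packets of two frames.

During the next frame, the source launches $q$ of these packets, or all that remain, in every round that starts with its destination within $r_0$. This rule uses only its own arrivals and public information. The mean batch size is at most $q\pi\le25\lambda_0P$, so Lemma 4 applies by (20).

It remains to show that all packets are launched. Apply part 4 of Lemma 1 to successive intervals of length $\tau$. W.o.p. the source and destination share a block during the first half of the frame. By part 1, they then stay within $r_0$ for $\lfloor r_0^2/(4\ell^2)\rfloor$ slots. Since $\tau\lambda_0/q\ge\ell^{16}$, at least $\tau\lambda_0/(8\ell^2q)$ rounds start in this period, which suffices by (21).

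Thus $T_\varepsilon\ge\lambda\ge\ell^{-140}\min\{\Phi,\Psi\}$. ∎
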